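# External Sampling by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $m$ elements is stored in blocks of size $B$, and we wish to test whether its empirical distribution equals a given distribution $q$ or is $\epsilon$-far from it. Andoni, Indyk, Onak and Rubinfeld [2] showed that $O(\epsilon^{-3}\sqrt{m/B})$ block accesses suffice, up to logarithmic factors.

We give a self-contained one-page proof of a stronger statement: $O(\epsilon^{-2}\sqrt{m/B})$ accesses suffice, with no restriction on the parameters. The algorithm clips the histogram of each sampled block and computes one inner product. The analysis needs only the inequalities of Cauchy–Schwarz and Chebyshev.

We also show that the factor $\epsilon^{-2}$ is necessary in general, even for uniform $q$. This corrects the dependence on $\epsilon$ stated in [2] for that special case.

## 1 Introduction

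An algorithm that samples from a disk pays for a whole block at each access. It is tempting to use all $B$ elements of the block. However, the layout of the data is arbitrary, so these elements cannot be treated as independent samples.

Andoni, Indyk, Onak and Rubinfeld [2] discovered that the extra elements nevertheless help in distribution testing. In their model, the input is a sequence of $m$ elements of $[n]$, occupying $m/B$ full blocks. Its empirical distribution $p$ assigns to each element its relative frequency. We say that $p$ is $\epsilon$-far from $q$ if $\|p-q\|_1\ge\epsilon$, where $0<\epsilon\le2$. We consider two problems:

- **Identity:** given $q$, distinguish the case $p=q$ from the case that $p$ is $\epsilon$-far from $q$.
- **Uniformity:** do the same when $q$ is uniform on $[n]$.

With independent samples of single elements, both problems have complexity $\Theta(\sqrt n/\epsilon^2)$ [8, 9]. The main theorem of [2], Theorem 4.1 there, tests identity with $O(\epsilon^{-3}\sqrt{m/B}\cdot\mathrm{polylog}(Bn))$ block accesses, provided that $m\le nB/2$ and $n^{-0.1}<\epsilon<0.1$.

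The proof in [2] is the only earlier one we know. It first analyzes a collision tester for uniformity, in the style of [7]. The variance of that tester depends on $\max_i p_i$, which is controlled by a pretest and a dyadic Chernoff argument. Following [3], the proof then splits $q$ into nearly uniform buckets and estimates their masses. It repeats the uniformity analysis in the buckets of light elements and calls a main-memory tester on the heavy ones.

**Our Results.** We test identity with $O(\epsilon^{-2}\sqrt{m/B})$ block accesses, for all $m,n,B$ and $\epsilon$ (Theorem 2.1). This implies the main theorem of [2] in full. The whole proof is in Section 2.1, and it uses no pretest, buckets or other tester.

Several ingredients are borrowed. Counting collisions between two samples of blocks comes from [2]. So does the observation that no block should contain more than $mq_i$ copies of $i$, together with its use to bound a second moment. The weights $1/q_i$ are those of Pearson's $\chi^2$ statistic, used for identity testing in [1]. The inner product of two sample means, analyzed through a Frobenius norm, is a known tool for testing high-dimensional means [4, 6]; see also [5].

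The simplification comes from two steps. First, we *clip* each count at $mq_i$ instead of testing whether the counts are that small. This is safe because half of the distance from $p$ to $q$ lies on elements that are too rare, and lowering counts cannot hide those. Second, we center the statistic at $q$. One second moment then controls the entire variance, so no bound on $\max_i p_i$ is needed.

The later sections concern uniformity and are not needed for the main theorem. For this case, [2, Theorem 3.1] states a bound of $O(\epsilon^{-1}\sqrt{m/B}\log B)$ for $m\le nB$, with a tester that also accepts nearly uniform inputs. We recover this tolerance in Section 3. The stated dependence on $\epsilon$, however, is false in general: Section 4 shows that $\epsilon^{-2}$ is necessary.

## 2 Testing Identity

Write $N=m/B$ for the number of blocks, and $P_{\alpha,i}$ for the number of copies of element $i$ in block $\alpha$.

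**Theorem 2.1.** *Let $q$ be a known distribution on $[n]$, and let $0<\epsilon\le 2$. Given any sequence of $m$ elements of $[n]$ in blocks of size $B$, with empirical distribution $p$, the algorithm of Figure 1 reads $O\big(\frac1{\epsilon^2}\sqrt{\frac mB}\big)$ blocks, and:*

- *if $p=q$, it accepts with probability at least $2/3$;*
- *if $\|p-q\|_1\ge\epsilon$, it rejects with probability at least $2/3$.*

The vectors in the algorithm are indexed by $I=\{i:q_i>0\}$, and $\sqrt q$ denotes the unit vector $(\sqrt{q_i})_{i\in I}$.

> **CLIPPED-TEST**$(m,B,\epsilon,q)$
>
> Let $Q=\lceil 800\sqrt N/\epsilon^2\rceil$. Represent block $\alpha$ by the vector $x_\alpha$ with coordinates
> $$x_{\alpha,i}=\frac{\min(P_{\alpha,i},\,mq_i)}{B\sqrt{q_i}}.$$
>
> 1. Draw two lists $S_1,S_2$ of $Q$ blocks each, uniformly and independently, with replacement.
> 2. Compute
> $$W=\Big\langle \frac1Q\sum_{\alpha\in S_1}x_\alpha-\sqrt q,\ \ \frac1Q\sum_{\beta\in S_2}x_\beta-\sqrt q\Big\rangle .$$
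> 3. Accept if $W\le\epsilon^2/8$, and reject otherwise.

*Figure 1: The identity tester.*

### 2.1 Analysis: Proof of Theorem 2.1

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max(t,0)$. The following standard fact will be used twice.

**Fact 2.2.** *Let $X,Y$ be independent random vectors, each with mean $a$ and covariance matrix $\Gamma$. Then $\mathbb E\langle X,Y\rangle=\|a\|^2$ and*
$$\|\Gamma\|_F^2\ \le\ \mathbf{Var}\langle X,Y\rangle\ \le\ \|\Gamma\|_F^2+2\|a\|^2\|\Gamma\|_F .$$

*Proof.* Independence gives the mean, and also
$$\mathbb E\big[\langle X,Y\rangle^2\big]=\sum_{i,j}\mathbb E[X_iX_j]\,\mathbb E[Y_iY_j]=\sum_{i,j}(a_ia_j+\Gamma_{ij})^2=\|a\|^4+2a^{\top}\Gamma a+\|\Gamma\|_F^2 .$$
The term $a^\top\Gamma a$ is nonnegative, and it is at most $\|a\|^2\|\Gamma\|_F$ by Cauchy–Schwarz. □

Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $x_\alpha$ for a uniformly random block $\alpha$. The clipped frequencies $\tilde p_i=\frac1m\sum_\alpha\min(P_{\alpha,i},mq_i)$ satisfy $\tilde p_i\le p_i$ and $\mu_i=\tilde p_i/\sqrt{q_i}$. Put $d=\|\mu-\sqrt q\|$, so that
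$$d^2=\sum_{i\in I}\frac{(\tilde p_i-q_i)^2}{q_i}.$$

**Proposition 2.3.** *If $p=q$, then $d=0$. If $\|p-q\|_1\ge\epsilon$, then $d\ge\epsilon/2$.*

*Proof.* If $p=q$, the whole sequence has only $mq_i$ copies of $i$. Thus nothing is clipped and $\tilde p=q$. In general, $\tilde p\le p$ and Cauchy–Schwarz give
$$\tfrac12\|p-q\|_1=\sum_{i\in I}(q_i-p_i)_+\le\sum_{i\in I}|q_i-\tilde p_i|\le d. \qquad\square$$

**Lemma 2.4.** *The algorithm accepts with probability at least $2/3$ if $d\le\epsilon/4$. It rejects with probability at least $2/3$ if $d\ge\epsilon/2$.*

*Proof.* For any blocks $\alpha,\beta$, bound the clipped count in $\alpha$ by $P_{\alpha,i}$ and the one in $\beta$ by $mq_i$. This gives
$$0\le\langle x_\alpha,x_\beta\rangle\le\sum_{i\in I}\frac{P_{\alpha,i}\cdot mq_i}{B^2q_i}\le\frac mB=N .$$
For independent uniform $\alpha,\beta$, Fact 2.2 therefore yields
$$\|\Sigma\|_F^2\le\mathbb E\big[\langle x_\alpha,x_\beta\rangle^2\big]\le N\,\mathbb E\langle x_\alpha,x_\beta\rangle=N\|\mu\|^2\le N(1+d)^2 .$$

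The two vectors in the definition of $W$ are independent, with mean $\mu-\sqrt q$ and covariance $\Sigma/Q$. Set $D=\max(d,\epsilon/2)$. Since $\epsilon^2\le4D^2$ and $\epsilon^2d\le2\epsilon d\le4D^2$, we have
$$\|\Sigma/Q\|_F\le\frac{\epsilon^2(1+d)}{800}\le\frac{D^2}{100}.$$
A second use of Fact 2.2 gives $\mathbb E[W]=d^2$ and
$$\mathbf{Var}[W]\le\frac{D^4}{10^4}+\frac{2D^4}{100}<\frac{D^4}{48}.$$

By Chebyshev's inequality, $|W-d^2|<D^2/4$ with probability at least $2/3$. Suppose this event holds. If $d\le\epsilon/4$, then $D=\epsilon/2$ and $W<\epsilon^2/16+\epsilon^2/16=\epsilon^2/8$. If $d\ge\epsilon/2$, then $D=d$ and $W>3d^2/4>\epsilon^2/8$. □

The algorithm reads at most $2Q$ blocks, so Proposition 2.3 and Lemma 2.4 prove Theorem 2.1.

## 3 Testing Uniformity

For uniform $q$, the same algorithm also accepts nearly uniform inputs. The tolerance below is at least of the order $\epsilon/(\sqrt{Bm}\log B)$ stated in [2, Theorem 3.1]. The second part recovers the query bound stated there whenever $m/n$ is an integer of size $O(\log B)$.

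**Corollary 3.1.** *Let $q$ be uniform on $[n]$. With $O\big(\frac1{\epsilon^2}\sqrt{\frac mB}\big)$ block accesses and success probability at least $2/3$, one can:*

- *accept whenever $\|p-q\|_1\le\epsilon/(6\sqrt m)$;*
- *reject whenever $\|p-q\|_1\ge\epsilon$.*

*If $s=m/n$ is an integer, then $O\big(\frac s\epsilon\sqrt{\frac mB}\big)$ accesses also suffice.*

*Proof.* Theorem 2.1 gives the rejection guarantee. Suppose that $\|p-q\|_1\le\epsilon/(6\sqrt m)$. If element $i$ is clipped in some block, then $q_i\le\tilde p_i\le p_i$. Otherwise $\tilde p_i=p_i$. In both cases $|\tilde p_i-q_i|\le|p_i-q_i|$, and so
$$d^2\le n\|p-q\|_1^2\le\frac{n\epsilon^2}{36m}. \tag{1}$$
At least $n-m$ elements are absent from the sequence, so $1-m/n\le\|p-q\|_1\le1/3$. Hence $n\le3m/2$ and $d\le\epsilon/4$, and Lemma 2.4 applies.

If $s$ is an integer, run the algorithm with parameter $\epsilon'=\sqrt{2\epsilon/s}\le2$. For a nearly uniform input, (1) gives $d^2\le\epsilon/(18s)\le(\epsilon'/4)^2$. For an $\epsilon$-far input, note that $p_i<q_i$ forces $q_i-\tilde p_i\ge q_i-p_i\ge1/m=q_i/s$. Therefore
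$$d^2\ge\frac1s\sum_i(q_i-p_i)_+\ge\frac\epsilon{2s}=(\epsilon'/2)^2,$$
and Lemma 2.4 applies again. □

## 4 Lower Bounds

We now show that no bound of the form $o(\epsilon^{-2})\cdot\sqrt{m/B}$ holds in general. As in Paninski's construction [8], the far inputs have frequencies $(1\pm\epsilon)/n$. We spread each element over three blocks, so that any two of them reveal little about its total count.

**Theorem 4.1.** *Let $r$ be a positive integer and let $N\ge r^{12}$ be a multiple of $3$. Set $B=12r$, $m=NB$, $n=2N$ and $\epsilon=1/(6r)$. Every uniformity tester for these parameters with success probability $2/3$, adaptive or not, must in the worst case read more than*
$$\frac{r^2\sqrt N}{10}=\frac1{360\,\epsilon^2}\sqrt{\frac mB}$$
*blocks.*

These parameters satisfy $m=nB/2$. Thus [2, Theorem 3.1] would give a tester with $O(r\log(12r)\sqrt N)$ accesses, which is impossible for large $r$. The discrepancy traces to [2, Proposition 3.6], which asserts that $\sum_ip_i^2\ge(1+\epsilon)/n$ for $\epsilon$-far $p$. The correct bound is $(1+\epsilon^2)/n$. The statement of the identity theorem of [2] remains true, by Theorem 2.1.

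### 4.1 Analysis: Proof of Theorem 4.1

For distributions $f,g$, define the squared Hellinger distance and the triangular discrimination by
$$H^2(f,g)=\frac12\sum_t\big(\sqrt{f(t)}-\sqrt{g(t)}\big)^2,\qquad \Delta(f,g)=\sum_t\frac{(f(t)-g(t))^2}{f(t)+g(t)},$$
with $0/0=0$. Comparing terms gives $2H^2\le\Delta\le4H^2$. We also use three standard properties: $H^2\le1$; $H^2$ is subadditive over product distributions; and total variation distance is at most $\sqrt{2H^2}$.

Divide $[n]$ into $N/3$ groups, each with three *positive* and three *negative* elements. For an integer $z$ with $|z|\le2r$, a block of *value* $z$ for a group holds $2r+z$ copies of each of its positive elements and $2r-z$ copies of each of its negative elements, in sorted order.

Define a distribution on the integers by
$$f(t)=\frac{(r-|t|)_+^2}{G},\qquad G=\frac{r(2r^2+1)}3 .$$
Independently for each group, draw independent $v,w\sim f$ and an independent uniform bit $a$. In a YES input set $b=1-a$, and in a NO input set $b=a$. Give the group three blocks, of values
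$$z_1=v+a,\qquad z_2=w+b,\qquad z_3=-v-w-1 .$$
Finally, store all $N$ blocks in uniformly random order.

Each element of a group occurs $6r\pm(a+b-1)$ times. Thus a YES input is exactly uniform, and a NO input is at distance $n/m=\epsilon$ from uniform.

**Lemma 4.2.** *Each of the pairs $(z_1,z_3)$ and $(z_2,z_3)$ has the same law in the YES and NO cases. The two laws of $(z_1,z_2)$ satisfy $H^2\le9/r^4$.*

*Proof.* The first two pairs are functions of $(v,w,a)$ and $(v,w,b)$ respectively, and the laws of these triples do not depend on the case.

Let $g(t)=f(t-1)$. The functions $\sqrt f$ and $\sqrt g$ differ by $1/\sqrt G$ at $2r$ points and agree elsewhere. So
$$\Delta(f,g)\le4H^2(f,g)=4r/G\le6/r^2.$$
The NO and YES laws of $(z_1,z_2)$ are $\frac12(f\otimes f+g\otimes g)$ and $\frac12(f\otimes g+g\otimes f)$. Their difference is $\frac12(f-g)\otimes(f-g)$, and their sum is $\frac12(f+g)\otimes(f+g)$. Their triangular discrimination is therefore $\frac12\Delta(f,g)^2\le18/r^4$, which proves the claim. □

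Suppose that a tester makes at most $Q=\lfloor r^2\sqrt N/10\rfloor$ accesses. We may assume that it reads exactly $Q$ distinct blocks. Along with each block, we reveal its *label*, which consists of its group and its index in $\{1,2,3\}$.

Because the storage order is random, each new access returns a uniformly random unread block, whatever address is requested. The labels seen therefore form a uniformly random sequence of $Q$ distinct labels, independent of the values and of the tester's coins. The answer is determined by the coins and the transcript of labels and values.

Condition on the sequence of labels. The observed values are then independent across groups. By Lemma 4.2, a group contributes:

- at most $9/r^4$ to $H^2$, if exactly its blocks $1$ and $2$ are seen;
- at most $1$, if all three of its blocks are seen;
- zero otherwise.

The labels have the same law in both cases, so $H^2$ between the YES and NO transcripts is the average of its conditional values. Any $j$ specified blocks are all seen with probability at most $(Q/N)^j$. Hence
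$$H^2\le\frac N3\left(\frac{Q^2}{N^2}\cdot\frac9{r^4}+\frac{Q^3}{N^3}\right)\le\frac3{100}+\frac{r^6}{3000\sqrt N}<\frac1{18}.$$
The acceptance probabilities in the two cases thus differ by less than $1/3$. This contradicts the correctness of the tester and proves Theorem 4.1.

## 5 Open Problems

Our lower bound takes $B$ and $m/n$ of order $1/\epsilon$, and Corollary 3.1 shows that a smaller integer ratio $m/n$ allows a better dependence on $\epsilon$. We do not know the exact complexity as a function of all four parameters. It is also natural to ask for an equally short argument when $q$ is the empirical distribution of a second sequence on disk, so that the clipping thresholds are unknown.
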